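\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage[ruled]{algorithm2e}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Trading Negotiation Rounds for Horizon Length in Hierarchical Convex Model Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a leader that coordinates a population of model predictive control (MPC) followers by broadcasting prices, without knowing their costs, dynamics, or constraints.
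We determine how closed-loop performance depends on the horizon $N$ and on the number $q$ of broadcasts per time step.
We assume bounded problem data, exact $N$-step previews, stage costs that are strongly convex in input and state, and uniformly Lipschitz cost-to-go functions.
The leader has a convex Lipschitz cost on the average input.
With one broadcast per step, and hence no trial queries, a shifted price iteration with a small leak has root-mean-square clearing error $O(1/\sqrt N)$.
Its long-run regret against the clairvoyant social optimum is $O(1/\sqrt N)$, and a variant attains $O(1/N)$ when the leader's cost is smooth.
The followers may be heterogeneous and state constrained, prices may be capped, and the bounds do not depend on the population size.
For general $q$, the best worst-case error of a deterministic protocol is of order $1/(q(q+\sqrt N))$ and the best regret is of order $1/(q\sqrt N)+1/N$, up to logarithmic factors that are absent for $q=1$.
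The lower bounds use followers with $N$ states and $q$ inputs.
We verify the assumptions for electric vehicle (EV) charging.
\end{abstract}

\begin{IEEEkeywords}
Model predictive control, incentive design, price coordination, dynamic regret, query complexity, electric vehicle charging.
\end{IEEEkeywords}

\section{Introduction}

Hierarchical controllers that act through prices run on two clocks.
On the slow clock, the plants move and each lower-level MPC (LoMPC) shifts its horizon.
On the fast clock, between two samples, a leader and its followers exchange trial prices and trial plans until the plans suit the leader.
Thirugnanam and Sreenath~\cite{ts} treat this arrangement as an incentive Stackelberg game and show that the leader does not need the followers' costs.
The exchange is then the main expense: their warm-started EV example averages about $15$ to $23$ rounds of queries per time step.

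This paper asks how much of the fast clock is needed.
Each time slot appears in $N$ consecutive plans before it is executed, so one broadcast per time step already offers $N$ chances to set its price.
It is not evident that these chances add up.
Consecutive plans solve different problems, and with active constraints the effect of a change at the end of the horizon need not decay exponentially.
Moreover, only the first slot is executed, whereas the usual convergence proofs control a sum over all slots.
We show that the chances do add up, and we find the rate at which horizon length can replace negotiation.

\subsection{Related Work}

\subsubsection{Incentives for Followers with Private Costs}
Incentive controllability goes back to~\cite{ho}, and bilevel MPC is studied in~\cite{mintz}.
Dual gradient steps can steer an unknown strongly convex follower to a target by repeated queries~\cite{roth,ts}.
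For a population, \cite{ts} bounds the error at each time step by a measure of heterogeneity.
That result needs costs that differ by a linear term, excludes state constraints of the followers, and does not cover price caps.
Recent work considers adaptive incentives in unknown games~\cite{vasileiou} and functional incentives for myopic followers~\cite{matt}.

\subsubsection{MPC with Few Iterations}
Real-time iterations~\cite{diehl} and time-distributed optimization~\cite{liao} spread a solver over successive samples.
For distributed MPC, stability can be certified when enough dual iterations are performed per sample~\cite{giselsson,belgioioso}, and shifted warm starts are used in practice~\cite{xu}.
Here the number of rounds is arbitrary, and the horizon supplies the accuracy.

\subsubsection{The Prediction Window as Computing Time}
The two closest works are~\cite{li,na}.
Li, Qu, and Li~\cite{li} observed that a window of length $N$ lets an online method perform $N$ gradient steps on each decision.
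Their costs are known, smooth, and coupled only between neighboring slots, so the online iterates equal the offline ones.
Na and Anitescu~\cite{na} prove local exponential accuracy for one Newton step per horizon shift in smooth equality-constrained problems.
The idea of iterating along the moving window is theirs.
In our setting the leader has no model, the response to one price involves every slot, and the followers' problems are nonsmooth.
In particular, the exponential decay of sensitivity used in~\cite{na,lin} is not available.
Turnpike arguments~\cite{grune} allow weaker decay, but concern MPC problems that are solved exactly.

\subsubsection{Tools}
We use dual regularization~\cite{devolder}, the proximal point method~\cite{rock}, and a resisting oracle in the style of~\cite{ny,guzman}.
The localization argument in Sec.~\ref{sec:local} is a discrete analog of the Caccioppoli inequality for elliptic equations.

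\subsection{Contributions}

All results hold for the class defined by Assumptions~\ref{as:follower} and~\ref{as:leader}: bounded data, exact previews, strong convexity in input and state, Lipschitz cost-to-go functions, and a convex Lipschitz leader cost.
(a) We give a protocol with one broadcast per time step whose closed-loop clearing error and regret are $O(1/\sqrt N)$.
For a smooth leader cost, the regret can be made $O(1/N)$.
The followers may have different dynamics, costs, and state constraints.
(b) We give protocols with several rounds per step, together with lower bounds for all deterministic protocols, which use state dimension $N$ and input dimension $q$.
This determines the dimension-free trade-off between $q$ and $N$ up to logarithms (Tab.~\ref{tab:rates}).
In particular, for a fixed smooth leader cost, unlimited negotiation improves the worst-case regret of one broadcast by at most a constant factor.
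(c) We verify the assumptions for a heterogeneous EV fleet with battery limits and capped prices.

\begin{table}[t]
\caption{Orders of the optimal worst-case rates. Logarithmic factors are omitted in the last column only.}
\label{tab:rates}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
 & One round & $q$ rounds\\ \hline
Clearing error & $1/\sqrt N$ & $1/(q(q+\sqrt N))$\\
Regret & $1/\sqrt N$ & $1/(q\sqrt N)+1/N$\\
Regret, smooth leader cost & $1/N$ & $1/N$\\ \hline
\end{tabular}
\end{table}

\subsection{Paper Structure}

Sec.~\ref{sec:problem} states the problem.
Sec.~\ref{sec:local} proves an inequality between consecutive plans, on which all the upper bounds rest.
Sec.~\ref{sec:one} treats one round per time step, and Sec.~\ref{sec:many} treats several rounds and the lower bounds.
Sec.~\ref{sec:ev} contains the EV example and Sec.~\ref{sec:concl} concludes.

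\subsection{Notations}

The Euclidean norm is $\nm{\cdot}$, the projection onto a closed convex set $\mathcal C$ is $\Pi_{\mathcal C}$, and $x[j]$ is the $j$-th entry of $x$.
We set $\dist(x,\emptyset)=\infty$.
The subscript $k|t$ refers to time $t+k$ as planned at time $t$.
For a real sequence, $\avg(x_t):=\limsup_{T\to\infty}\frac1T\sum_{t<T}x_t$.
The letter $C$ denotes absolute constants.
Throughout, $N\ge2$.

\section{Background and Problem Formulation}
\label{sec:problem}

\subsection{Convex Analysis}

We use the following facts about a closed proper convex function $f$ and its conjugate $f^*$~\cite{beck}.
We have $f(w)+f^*(\lambda)\ge\ip{\lambda}{w}$, with equality if and only if $w\in\partial f^*(\lambda)$.
The function $f$ is $L$-smooth if and only if $f^*$ is $(1/L)$-strongly convex.
It is $G$-Lipschitz if $\dom f^*$ lies in the ball of radius $G$ around the origin.

\begin{proposition}\label{prop:solver} (Restarted accelerated method)
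Let $p,n\ge1$ be integers.
Let $\Phi$ be convex and $1$-smooth, and let $\Psi$ be a known closed proper $p^{-2}$-strongly convex function.
Let $x^*$ minimize $\Phi+\Psi$.
Starting from $x_0$, one can use $4pn+1$ evaluations of $\nabla\Phi$ to find a point at which $\Phi+\Psi$ has a subgradient of norm at most $2^{2-n}\nm{x_0-x^*}$.
\end{proposition}

\begin{proof}
After $j$ steps, FISTA has optimality gap at most $2\nm{x_0-x^*}^2/(j+1)^2$~\cite[Thm.~4.4]{fista}.
By strong convexity, $4p$ steps halve the distance to $x^*$.
Repeat this $n$ times to get $x$, and take one proximal gradient step to $x^+$.
This step is nonexpansive and fixes $x^*$.
So the subgradient $\nabla\Phi(x^+)-\nabla\Phi(x)+x-x^+$ at $x^+$ has norm at most $2\nm{x-x^+}\le4\nm{x-x^*}$.
\end{proof}

\subsection{Motivating Example}

A system operator publishes electricity prices for the next $N$ slots.
Each charger plans against these prices, weighing its bill against battery wear and delay.
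It executes the first slot of its plan, and the operator receives the average of the plans.
At the next sample the operator publishes a revised price list.
Nobody is asked a hypothetical question.
The operator would still like consumption to match supply, and the total cost to be close to that of a planner who knows every vehicle and the whole future.

\subsection{Hierarchical MPC Formulation}

\subsubsection{Lower-level MPC Problem}
Follower $i\in\{1,\dots,M\}$ has a state $y^i$ of any dimension and an input $w^i\in\R^\gamma$.
Its stage cost at time $s$ is an extended-valued function $\ell^i_s(y,w,y^+)$, where $y^+$ is the next state.
Linear dynamics and convex constraints are included as indicator functions, and a trajectory is \emph{feasible} if its stage costs are finite.
Given its current state $y_0$ and prices $\lambda=(\lambda_0,\dots,\lambda_{N-1})$, its \emph{plan} at time $t$ minimizes
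\begin{equation}\label{eq:lompc}
\sum_{k=0}^{N-1}\bigl(\ell^i_{t+k}(y_k,w_k,y_{k+1})+\ip{\lambda_k}{w_k}\bigr)+F^i_t(y_N).
\end{equation}
The cost-to-go $V^i_{k|t}(y;\lambda)$ is the minimum of the terms from stage $k$ on, including the terminal cost $F^i_t$, given $y_k=y$.

\begin{assumption}\label{as:follower} (Properties of the LoMPCs)
There are $m,G>0$, a closed convex price set $\Lambda\subset\{\lambda:\nm{\lambda}\le G\}$, and compact convex sets $\mathcal Y^i_s$ of diameter at most $G/m$, such that for all $i,s,t$:
\begin{enumerate}
\item $\ell^i_s$ is closed and proper, $\ell^i_s-\frac m2(\nm{w}^2+\nm{y^+}^2)$ is convex, and $F^i_t$ is convex.
\item On $\dom\ell^i_s$ we have $y\in\mathcal Y^i_s$, $y^+\in\mathcal Y^i_{s+1}$, $\nm{w}\le G/m$, and $|\ell^i_s|\le G^2/m$. The initial state is in $\mathcal Y^i_0$.
\item For $\lambda\in\Lambda^N$ and $0\le k\le N$, the function $V^i_{k|t}(\cdot\,;\lambda)$ is finite and $G$-Lipschitz on $\mathcal Y^i_{t+k}$.
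\end{enumerate}
\end{assumption}

Plans then exist and are unique for all prices.
The third item says that a state offset can be absorbed at a cost proportional to its size.
For example, let $y^+=Ay+Bw$ with $A$ Schur stable, let the state set be invariant under all admissible inputs, and let the costs be $G_0$-Lipschitz in the states.
Reusing the same inputs from a second initial state gives a Lipschitz constant of order $G_0\sum_k\nm{A^k}$, for every $N$.
Sec.~\ref{sec:ev} treats an integrator with state constraints.

\subsubsection{Upper-level Problem}
The leader has a stage cost $f_s$ on the average input $w=\frac1M\sum_iw^i$.

\begin{assumption}\label{as:leader} (The leader)
Each $f_s:\R^\gamma\to\R$ is convex with $\dom f_s^*\subset\Lambda$.
At time $t$, the leader knows $m$, $G$, and $f_s$ for $s<t+N$.
It does not know the followers' models or states.
\end{assumption}

The set $\partial f_s^*(\lambda)$ consists of the quantities that the leader is willing to supply at price $\lambda$.
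Steering to a target $b_s$, as in~\cite{ts} but with a price cap $R$, corresponds to
\begin{equation}\label{eq:track}
f_s(w)=R\nm{w-b_s}.
\end{equation}
In this case $\partial f^*_s(\lambda)=\{b_s\}$ whenever $\nm{\lambda}<R$.

\begin{definition} (Protocol)
At each time $t$, a $q$-round protocol broadcasts $q$ price sequences in turn.
After each, it observes the average of the planned input sequences.
Each broadcast is a deterministic function of the leader's information.
The last one, $(\lambda_{k|t})_k$ with average response $(w_{k|t})_k$, is binding: every follower executes the first stage of the corresponding plan.
\end{definition}

\begin{definition} (Clearing error and regret)
Let $E_t:=\dist(w_{0|t},\partial f_t^*(\lambda_{0|t}))$.
Let $J_T$ be the closed-loop value of the social cost $\sum_{t<T}(f_t+\frac1M\sum_i\ell^i_t)$.
Let $J_T^*$ be its infimum over all feasible trajectories from the same initial states.
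Then
\[
\Err:=\sqrt{\avg(E_t^2)},\qquad
\Reg:=\limsup_{T\to\infty}\frac{J_T-J_T^*}{T}.
\]
\end{definition}

For~\eqref{eq:track}, $E_t$ is the tracking error unless the price is at its cap.

We measure inputs and states in units of $G/m$, prices in units of $G$, and costs in units of $G^2/m$.
Thus \emph{$m=G=1$ in all lemmas and in the proofs of all theorems}.
The theorems and Alg.~\ref{alg:one} are stated in the original units.

\section{A Local Law of Demand}
\label{sec:local}

For a fixed LoMPC problem, a price change $d$ and the resulting input change $\delta$ satisfy $\sum_k(\ip{d_k}{\delta_k}+\nm{\delta_k}^2)\le0$.
This law of demand is what makes price iterations converge.
It can fail between consecutive time steps, and it gives no special role to the first slot.
In this section we prove a version that emphasizes the first slots, holds between consecutive time steps, and has a small defect.

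Bold symbols stack all followers and carry the root-mean-square norm, e.g., $\nm{\bm y}^2=\frac1M\sum_i\nm{y^i}^2$.
We write $\bm z_k=(\bm y_k,\bm w_k,\bm y_{k+1})$, and $\ell_s$, $V_{k|t}$ denote the averages of $\ell^i_s$, $V^i_{k|t}$.
In this norm, $\ell_s$ inherits the strong convexity, $V_{k|t}$ is $1$-Lipschitz, and $\nm{w}\le\nm{\bm w}$.

\begin{lemma}\label{lem:interval} (Optimality on a subinterval)
Let $\bm z$ be the plan at time $t$ for $\lambda\in\Lambda^N$.
Let $\bm z'=\bm z+\Delta\bm z$ be feasible on the stages $j,\dots,n$, where $0\le j\le n<N$.
Then
\begin{multline}\label{eq:interval}
\sum_{k=j}^n\bigl(\ell_{t+k}(\bm z'_k)-\ell_{t+k}(\bm z_k)+\ip{\lambda_k}{\Delta w_k}\bigr)\\
\ge\frac12\sum_{k=j}^n\bigl(\nm{\Delta\bm w_k}^2+\nm{\Delta\bm y_{k+1}}^2\bigr)-\nm{\Delta\bm y_j}-\nm{\Delta\bm y_{n+1}}.
\end{multline}
\end{lemma}

\begin{proof}
Let $H$ be the sum of the stage costs and payments over stages $j,\dots,n$.
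Let $\bm z^\tau=\bm z+\tau\Delta\bm z$ with $\tau\in(0,1)$.
By dynamic programming,
\[
V_{j|t}(\bm y^\tau_j)\le H(\bm z^\tau)+V_{n+1|t}(\bm y^\tau_{n+1}),
\]
with equality for $\tau=0$.
Hence $H(\bm z^\tau)-H(\bm z)\ge-\tau(\nm{\Delta\bm y_j}+\nm{\Delta\bm y_{n+1}})$.
By strong convexity, the left side is at most $\tau(H(\bm z')-H(\bm z))$ minus $\tau(1-\tau)$ times the quadratic term in~\eqref{eq:interval}.
Divide by $\tau$ and let $\tau\to0$.
\end{proof}

The binding plans at times $t$ and $t+1$ share $N-1$ slots.
For $k=0,\dots,N-2$, and suppressing $t$, we define
\begin{gather*}
d_k:=\lambda_{k|t+1}-\lambda_{k+1|t},\qquad \delta_k:=w_{k|t+1}-w_{k+1|t},\\
D_k:=\ell_{t+1+k}(\bm z_{k|t+1})-\ell_{t+1+k}(\bm z_{k+1|t}).
\end{gather*}
Sums written $\sum_k$ run over this range.
For real $K\ge N-1$, let
\begin{equation}\label{eq:weights}
a_k:=\Bigl(1-\frac kK\Bigr)^2,\qquad I_K:=\frac{4(N-2)}{K^2}+a_{N-2}.
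\end{equation}
We write $\alpha_k$ for the weights with $K=N-1$.
Note that $\alpha_k\le a_k$ and $I_{N-1}\le8/N$.

\begin{lemma}\label{lem:law} (Local law of demand)
If the binding prices at times $t$ and $t+1$ lie in $\Lambda^N$, then
\begin{align}
\textstyle\sum_ka_k\bigl(\ip{d_k}{\delta_k}+\nm{\delta_k}^2\bigr)&\le I_K,\label{eq:law}\\
\textstyle\sum_ka_k\bigl(D_k+\ip{\lambda_{k|t+1}}{\delta_k}\bigr)&\le I_K/2.\label{eq:value}
\end{align}
\end{lemma}

\begin{proof}
The two plans have the same state at time $t+1$.
Let $x_k$ be the distance between their states at time $t+k+2$.
Put $\pi_n=a_n-a_{n+1}$ for $n<N-2$, and $\pi_{N-2}=a_{N-2}$.
Then $\pi_n\ge0$ and $\sum_{n\ge k}\pi_n=a_k$.

Apply Lem.~\ref{lem:interval} to the new plan on stages $0,\dots,n$, with the old plan as $\bm z'$.
Multiply by $\pi_n$ and sum over $n$:
\begin{multline*}
-\textstyle\sum_ka_k\bigl(D_k+\ip{\lambda_{k|t+1}}{\delta_k}\bigr)\\
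\ge\textstyle\frac12\sum_ka_k\nm{\delta_k}^2+\sum_k\bigl(\frac12a_kx_k^2-\pi_kx_k\bigr).
\end{multline*}
The last sum is at least $-\sum_k\pi_k^2/(2a_k)\ge-I_K/2$, because $\pi_k\le2\sqrt{a_k}/K$ for $k<N-2$.
This proves~\eqref{eq:value}.
The same argument for the old plan, on its stages $1,\dots,n+1$, gives
\[
\textstyle\sum_ka_k\bigl(D_k+\ip{\lambda_{k+1|t}}{\delta_k}\bigr)\ge\frac12\sum_ka_k\nm{\delta_k}^2-I_K/2.
\]
Adding the two inequalities proves~\eqref{eq:law}.
\end{proof}

In summary, cutting the horizon at one stage would cost a constant.
Spreading the cut over all stages lets the curvature of the state cost absorb all of it except $I_K$.

\section{One Broadcast per Time Step}
\label{sec:one}

\subsection{The Protocol}

For a parameter $\mu\ge0$, let $h_s:=f^*_s+\frac\mu2\nm{\cdot}^2$.
In all our uses, $h_s$ is strongly convex.
A \emph{starting price} $\lambda^\circ_s$ is any point at which $h_s$ has a subgradient of norm at most $G/m$.
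The minimizer of $h_s$ always qualifies.

\begin{algorithm}[t]
\small\DontPrintSemicolon
\caption{Shifted Price Iteration}\label{alg:one}
$\lambda_{k|0}\gets\lambda^\circ_k$ for $k=0,\dots,N-1$\;
\For{$t=0,1,2,\dots$}{
Broadcast $(\lambda_{k|t})_k$, which is binding, and observe $(w_{k|t})_k$\;
\For{$k=0,\dots,N-2$}{
$\lambda_{k|t+1}\gets\argmin_\lambda\bigl(h_{t+1+k}(\lambda)-\ip{w_{k+1|t}}{\lambda}+\frac1{2m}\nm{\lambda-\lambda_{k+1|t}}^2\bigr)$\;}
$\lambda_{N-1|t+1}\gets\lambda^\circ_{t+N}$\;}
\end{algorithm}

Alg.~\ref{alg:one} updates each price once and shifts the list.
For the tracking cost~\eqref{eq:track} and $\mu=1/(m\sqrt N)$, the update of a slot is
\begin{equation}\label{eq:leak}
\lambda\gets\Pi_{\{\nm{\lambda}\le R\}}\Bigl(\frac{\lambda+m(w-b)}{1+1/\sqrt N}\Bigr).
\end{equation}
This is one step of the iteration in~\cite[Thm.~2]{ts}, with a leak and a cap.

\subsection{Closed-loop Guarantees}

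For each protocol below, we select subgradients $v_{k|t}\in\partial h_{t+k}(\lambda_{k|t})$ at the binding prices, which therefore lie in $\Lambda$.
We define the \emph{residuals} and \emph{gaps}
\begin{align*}
e_{k|t}&:=w_{k|t}-v_{k|t},\\
\Gamma_{k|t}&:=f_{t+k}(w_{k|t})+h_{t+k}(\lambda_{k|t})-\ip{\lambda_{k|t}}{w_{k|t}}.
\end{align*}
At a starting price we take $\nm{v}\le1$, so that $\nm{e}\le2$.
In general, $v^0=v-\mu\lambda$ belongs to $\partial f^*(\lambda)$, and $\nm{w-v^0}\le\nm{e}+\mu$.
The function $f+f^*(\lambda)-\ip{\lambda}{\cdot}$ is nonnegative, $2$-Lipschitz, and zero at $v^0$.
Hence
\begin{equation}\label{eq:gap}
E_t\le\nm{e_{0|t}}+\mu,\qquad 0\le\Gamma_{k|t}\le2\nm{e_{k|t}}+3\mu.
\end{equation}

The next two lemmas are used for every number of rounds.
The first turns an inequality for each slot into a closed-loop bound.

\begin{lemma}\label{lem:resid} (Decay of the residuals)
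Let $0<\theta\le1$ and $1\le\beta\le2\theta^2N$.
Suppose that, for all $t$, we have $\nm{e_{N-1|t}}\le2$ and, for $k\le N-2$,
\begin{equation}\label{eq:slot}
\beta\nm{e_{k|t+1}}^2\le\frac{\beta\nm{e_{k+1|t}}^2}{1+\theta}+2\ip{d_k}{\delta_k}+2\nm{\delta_k}^2+\zeta_k,
\end{equation}
where $\zeta_k\ge0$ and $\sum_k\zeta_k\le3/N$.
Let $Q_t:=\beta\sum_k\alpha_k(\nm{e_{k|t}}^2+\nm{e_{k+1|t}}^2)$.
Then the residuals are bounded in $t$, and
\[
\avg(\nm{e_{0|t}}^2)\le\frac C{\beta N},\qquad\limsup_{t\to\infty}Q_t\le\frac C{\theta N}.
\]
\end{lemma}

\begin{proof} See Appendix~\ref{app:resid}. \end{proof}

The second bounds the regret by the product of price revisions and residuals.

\begin{lemma}\label{lem:regret} (Regret)
Let $S_t:=\sum_k\alpha_k\ip{d_k}{e_{k+1|t}}$.
If the residuals are bounded in $t$, then
\[
\Reg\le\avg(S_t)+\avg(\Gamma_{0|t})+12/N.
\]
\end{lemma}

\begin{proof} See Appendix~\ref{app:regret}. \end{proof}

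\begin{theorem}\label{thm:one} (One broadcast per time step)
Let Assumptions~\ref{as:follower} and~\ref{as:leader} hold.

(a) With $\mu=1/(m\sqrt N)$, Alg.~\ref{alg:one} satisfies
\[
\Err\le\frac{5G}{m\sqrt N},\qquad\Reg\le\frac{CG^2}{m\sqrt N},
\]
and $\limsup_tE_t\le CG/(mN^{1/4})$.

(b) If every $f_s$ is $L$-smooth with $m\le L\le m\sqrt N$, then with $\mu=0$ it satisfies $\Reg\le CLG^2/(m^2N)$.
\end{theorem}

\begin{proof}
Let $\theta=1/\sqrt N$ in case (a) and $\theta=1/L$ in case (b).
Then $h_s$ is $\theta$-strongly convex and $\theta^2N\ge1$.
The optimality condition of the update lets us take $v_{k|t+1}=w_{k+1|t}-d_k$.
Thus
\[
e_{k|t+1}=d_k+\delta_k,\qquad v_{k|t+1}-v_{k+1|t}=e_{k+1|t}-d_k.
\]
Strong convexity gives $\ip{e_{k+1|t}-d_k}{d_k}\ge\theta\nm{d_k}^2$.
Therefore $\nm{d_k}\le\nm{e_{k+1|t}}/(1+\theta)$, and
\begin{equation}\label{eq:oneslot}
\nm{e_{k|t+1}}^2\le\frac{\nm{e_{k+1|t}}^2}{(1+\theta)^2}+2\ip{d_k}{\delta_k}+\nm{\delta_k}^2.
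\end{equation}
So Lem.~\ref{lem:resid} applies with $\beta=1$ and $\zeta_k=0$, and we also have $S_t\le Q_t$.
By Lem.~\ref{lem:regret},
\[
\Reg\le C/(\theta N)+\avg(\Gamma_{0|t}).
\]

In case (b), $\lambda_{0|t}=\nabla f_t(v_{0|t})$, so $\Gamma_{0|t}\le\frac L2\nm{e_{0|t}}^2$ and $\Reg\le CL/N$.
In case (a), \eqref{eq:gap} and the Cauchy--Schwarz inequality give $\avg(\Gamma_{0|t})\le C/\sqrt N$, which proves the regret bound.
The bound on $\limsup_tE_t$ follows from $\nm{e_{0|t}}^2\le Q_t$.

It remains to obtain the constant $5$.
Take $K=N-1+\sqrt N$, so that $a_k\le(1+\theta)^2a_{k+1}$ for $k\le N-2$.
Let $P_t=\sum_{k=0}^{N-1}a_k\nm{e_{k|t}}^2$.
By~\eqref{eq:oneslot} and~\eqref{eq:law},
\begin{align}
P_{t+1}-P_t+\nm{e_{0|t}}^2&\le2I_K+4a_{N-1}\label{eq:five}\\
&=\frac{14N+4\sqrt N-14}{K^2}\le\frac{14}N.\nonumber
\end{align}
Hence $\avg(\nm{e_{0|t}}^2)\le14/N$, and~\eqref{eq:gap} gives $\Err\le(\sqrt{14}+1)/\sqrt N$.
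\end{proof}

\begin{remark} (Tracking at the cap)
For the cost~\eqref{eq:track}, the regret also controls the tracking error at times when the cap is active.
Suppose that some feasible trajectory meets the target exactly, and is optimal up to $o(T)$ when $R$ is replaced by $R/2$.
Comparing the closed loop with this trajectory under both penalties gives $\avg(\nm{w_{0|t}-b_t})\le2\Reg/R$.
\end{remark}

\begin{remark} (State disturbances)
Suppose that the realized states remain in the sets $\mathcal Y^i_{t+1}$, but differ from the planned ones by $\omega_t$ in root mean square.
The term $\nm{\Delta\bm y_j}$ in~\eqref{eq:interval} then adds $2\omega_t$ to~\eqref{eq:law} and $4\omega_t$ to~\eqref{eq:five}.
In the original units, $\Err\le5G/(m\sqrt N)+2\sqrt{G\avg(\omega_t)/m}$.
\end{remark}

\section{Multiple Rounds per Time Step}
\label{sec:many}

\subsection{Upper Bounds}

Additional rounds let the leader replace the gradient step of Alg.~\ref{alg:one} by a long proximal step.
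The trial prices used to compute this step may leave $\Lambda$, but the binding prices do not.

\begin{theorem}\label{thm:many} (Several rounds per time step)
Let Assumptions~\ref{as:follower} and~\ref{as:leader} hold, and let $p\ge1$ be an integer.
There is a protocol with $4p\lceil\log_2(8Np^2)\rceil+2$ rounds such that
\[
\Err\le\frac{CG}{m\,p(p+\sqrt N)},\quad
\Reg\le\frac{CG^2}m\Bigl(\frac1{p\sqrt N}+\frac1N\Bigr).
\]
\end{theorem}

\begin{proof}
At a given time, let $-\Phi(\lambda)$ be the average of the optimal values of~\eqref{eq:lompc}.
By strong convexity, $\Phi$ is convex and $1$-smooth, and $-\nabla\Phi(\lambda)$ is the average planned input.
So one round evaluates $\nabla\Phi$.
We apply Prop.~\ref{prop:solver} with $n=\lceil\log_2(8Np^2)\rceil$, starting from prices in $\Lambda$, and make its output the binding broadcast.
Since $\Lambda^N$ has diameter at most $2\sqrt N$, the output has a subgradient $\xi$ with $\nm{\xi}\le1/(p^2\sqrt N)$.
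It remains to choose $\Psi$.

\emph{Case $p\le\sqrt N$.}
Put $\eta=p^2$, $\mu=1/(p\sqrt N)$, and $\theta=\eta\mu\le1$.
Use starting prices at time $0$, and for the last slot at all times.
At time $t+1$, optimize over the other $N-1$ prices with
\[
\Psi(\lambda)=\textstyle\sum_k\bigl(h_{t+1+k}(\lambda_k)+\frac1{2\eta}\nm{\lambda_k-\lambda_{k+1|t}}^2\bigr).
\]
Write $e=e_{k+1|t}$ and $e'=e_{k|t+1}$.
The subgradient $\xi$ selects $v_{k|t+1}$ such that $d_k=\eta(e'+\xi_k)$.
Since $h_s$ is $\mu$-strongly convex,
\[
2\ip{d_k}{e'-e}+2\mu\nm{d_k}^2\le2\ip{d_k}{\delta_k}.
\]
The two terms on the left satisfy
\begin{align*}
2\ip{d_k}{e'-e}&\ge\eta\bigl(\nm{e'}^2-\nm{e}^2-\nm{\xi_k}^2\bigr),\\
2\mu\nm{d_k}^2&\ge\theta\eta\bigl(\nm{e'}^2-2\nm{\xi_k}^2\bigr).
\end{align*}
So~\eqref{eq:slot} holds with $\beta=(1+\theta)\eta\le2\theta^2N$ and $\zeta_k=3\eta\nm{\xi_k}^2$, and $\sum_k\zeta_k\le3/N$.
By Lem.~\ref{lem:resid} and~\eqref{eq:gap}, both $\Err$ and $\avg(\Gamma_{0|t})$ are at most $C/(p\sqrt N)$.

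Next, $\ip{d_k}{e}\le\eta(\nm{e}^2+\nm{e'}^2+\nm{\xi_k}^2)$, so $S_t\le Q_t+Q_{t+1}+1/N$.
As $\theta N=p\sqrt N$, Lems.~\ref{lem:resid} and~\ref{lem:regret} give the regret bound.

\emph{Case $p>\sqrt N$.}
Put $\mu=p^{-2}$ and optimize over all $N$ prices, with $\Psi$ the sum of the functions $h_s$ in the window.
Now $e_{k|t}=-\xi_k$.
Thus $E_t\le2\mu$, $\Gamma_{0|t}\le5\mu$, and $S_t\le2\sqrt N\nm{\xi}\le2\mu$.
Since $\mu<1/N$, Lem.~\ref{lem:regret} gives $\Reg\le19/N$.
\end{proof}

\subsection{Lower Bounds}

The hard instance is a follower whose first input places a quantity of order $1/N$ in a delay line.
The quantity has a salvage value at the end of the current horizon, and at the end of no earlier horizon.
Earlier plans therefore reveal nothing about how it will affect the input.

\begin{theorem}\label{thm:lower} (Lower bounds)
Let $q\ge1$, $\gamma\ge q$, $M\ge1$, and $f_s(w)=G\nm{w}$.
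For every $q$-round protocol, there are $M$ identical followers with state dimension $N$ that satisfy Assumption~\ref{as:follower} and for which
\[
\Err\ge\frac G{7m\,q(q+\sqrt N)},\quad
\Reg\ge\frac{G^2}{48m}\Bigl(\frac1{q\sqrt N}+\frac1N\Bigr).
\]
For these followers, $\Reg\ge G^2/(24mN)$ under any prices and any leader cost with $f_s\ge f_s(0)=0$, smooth or not.
\end{theorem}

\begin{proof} See Appendix~\ref{app:lower}. \end{proof}

The floor of order $1/N$ is caused by the followers' own finite horizon.
The terms that depend on $q$ are caused by the leader's lack of information.

\begin{corollary}\label{cor:rate} (Rounds versus horizon)
Let $\Err^*$ and $\Reg^*$ be the best worst-case values attainable by $q$-round protocols.
The worst case is over all instances, of any dimensions, that satisfy Assumptions~\ref{as:follower} and~\ref{as:leader} with given $N,m,G$.
Then
\begin{gather*}
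\frac17\le\frac mG\,q(q+\sqrt N)\,\Err^*\le C\log^2(Nq),\\
\frac1{48}\le\frac m{G^2}\Bigl(\frac1{q\sqrt N}+\frac1N\Bigr)^{-1}\Reg^*\le C\log(Nq).
\end{gather*}
For $q=1$, the logarithms can be omitted.
\end{corollary}

\begin{proof}
The lower bounds are Thm.~\ref{thm:lower}.
For the upper bounds, take the largest $p$ for which Thm.~\ref{thm:many} uses at most $q$ rounds.
It satisfies $p\ge q/(C\log(Nq))$.
If there is no such $p$, then $q\le C\log N$, and Thm.~\ref{thm:one}(a) suffices.
That theorem also gives the claim for $q=1$.
\end{proof}

\begin{remark}\label{rem:curv} (Curvature in the state)
Strong convexity in the input alone is not enough.
In Appendix~\ref{app:lower}, delete the term $\frac12\nm{y^+}^2$, and replace $N$ by $1$ in the constants $r$ and $1/(4N)$.
The rest of Assumption~\ref{as:follower} still holds.
The same proof, now with $\kappa=3/4$, gives $\Err\ge G/(7m\,q(q+1))$ for every horizon.
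\end{remark}

\subsection{Advantages and Limitations}

Alg.~\ref{alg:one} sends one common price list per time step and reads one average plan.
It needs no follower states, domains, or models, and the followers' constraints hold at all times because each follower executes its own plan.

The method of~\cite{ts} has other strengths.
It needs curvature only in the input, and it enforces hard constraints of an upper-level plant, whereas here the average input is restricted only through $f_s$.
Our rates also rely on exact previews and truthful plans, and the absolute constants have not been optimized.
Finally, the lower bounds concern deterministic protocols and growing dimensions.
Faster rates may be possible when the dimensions are fixed.

\section{Example: Price Control for EV Charging}
\label{sec:ev}

This section verifies the assumptions analytically; we report no simulations.
We use the EV model of~\cite{ts}, but keep the battery limits and let all parameters vary across the fleet.

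\subsection{LoMPC Formulation}

Charger $i$ has dynamics $y^+=y+w$, with $0\le y\le\bar y^i\le1$ and $0\le w\le\bar w^i\le1$.
Its cost in each slot is $g^i(w)+\sigma^i(\bar y^i-y^+)^2$, where $0<\sigma_{\min}\le\sigma^i\le\sigma_{\max}$.
The wear cost $g^i$ is convex and $G_0$-Lipschitz, with $g^i(0)=0$.
Let $n_c$ be an integer with $n_c\bar w^i\ge\bar y^i$ for all $i$.
Vehicles are replaced at scheduled slots, in which $w=0$ and $y^+$ is the charge of the arriving vehicle.
Unlike in~\cite{ts}, each charger knows these data $N$ steps ahead.

\begin{proposition} (EV fleets)
For $\Lambda\subset[-R,R]$ and every $N$, this fleet satisfies Assumption~\ref{as:follower} with $m=\sigma_{\min}/3$ and $G=R+G_0+2n_c\sigma_{\max}$.
\end{proposition}

\begin{proof}
Split each state cost equally between its two adjacent stages, with the last half forming $F^i_t$.
This changes neither the plans nor the regret.
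Along the dynamics, $(\Delta w)^2+(\Delta y^+)^2\le3((\Delta y)^2+(\Delta y^+)^2)$, which gives the first item.
The second holds because $G\ge m$ and $|\ell^i_s|\le G$.

For the third, take an optimal trajectory $(y_k,w_k)$ from a state $y$.
From another state $y'$, use the inputs $w'_k=\Pi_{[0,\bar w^i]}(y_{k+1}-y'_k)$ until the next replacement, which closes any remaining gap.
The gap $y'_k-y_k$ does not change sign, and its size falls by $|w'_k-w_k|$ at each step.
So wear and payments rise by at most $(R+G_0)|y'-y|$.
If $y'>y$, the state costs do not rise.
If $y'<y$, the charger runs at full power until the gap closes, which takes at most $n_c$ steps.
The state costs then rise by at most $2n_c\sigma_{\max}|y'-y|$.
\end{proof}

\subsection{Results}

If the operator tracks a contracted profile, the update~\eqref{eq:leak} has clearing error at most $5G/(m\sqrt N)$, for any fleet size and any initial charges.

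For valley filling, let $u_s$ be the external demand per charger.
Let the generation cost be $f_s(w)=\frac L2(u_s+w)^2$, continued affinely where its slope leaves $[0,R]$.
With $\mu=0$, the update of a slot is
\[
\lambda\gets\Pi_{[0,R]}\Bigl(\frac{\lambda+m(u+w)}{1+m/L}\Bigr).
\]
For fixed fleet parameters and large $N$, Thm.~\ref{thm:one}(b) shows that the long-run cost per slot is within $O(1/N)$ of the clairvoyant optimum.

\section{Conclusions}
\label{sec:concl}

For strongly convex MPC followers with Lipschitz cost-to-go functions and exact previews, the moving horizon can do the work of an inner price negotiation.
A weighted law of demand between consecutive plans yields closed-loop error and regret bounds with one broadcast per time step.
The same inequality yields bounds for any number of rounds, and these are optimal up to logarithms among deterministic protocols when the dimensions are unrestricted.
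The optimal rates for a fixed state dimension remain open, as does the effect of errors in the previews.

\appendices

\section{Proof of Lem.~\ref{lem:resid}}
\label{app:resid}

Take $K=N-1+6/\theta$ in~\eqref{eq:weights}.
For $k\le N-2$, we have $a_k/a_{k+1}\le(1+\theta/6)^2\le1+\theta/2$.
Hence
\[
a_k/(1+\theta)\le(1-\theta/4)\,a_{k+1}.
\]
Since $K\ge N$, we also have $\beta a_{N-2}\le49\beta/(\theta N)^2\le98/N$, and therefore $I_K\le102/N$.

Let $P_t=\beta\sum_{k=0}^{N-1}a_k\nm{e_{k|t}}^2$.
Multiply~\eqref{eq:slot} by $a_k$, sum over $k$, and use~\eqref{eq:law}.
The last slot adds at most $4\beta a_{N-1}\le392/N$ to $P_{t+1}$.
This gives
\[
P_{t+1}\le(1-\theta/4)\bigl(P_t-\beta\nm{e_{0|t}}^2\bigr)+600/N.
\]
Thus $P_t$ is bounded and $\limsup_tP_t\le2400/(\theta N)$.
All the weights are positive, so the residuals are bounded.
Since $\alpha_k\le a_k\le2a_{k+1}$, we have $Q_t\le3P_t$.
The recursion also implies $\frac34\beta\nm{e_{0|t}}^2\le P_t-P_{t+1}+600/N$.
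Averaging over $t$ completes the proof. \hfill$\square$

\section{Proof of Lem.~\ref{lem:regret}}
\label{app:regret}

Fix $T$ and a feasible trajectory $\hat{\bm z}$ on the times $0,\dots,T-1$.
Extend it feasibly to all later times, which is possible because the cost-to-go functions are finite.
Let $\hat J_s=\ell_s(\hat{\bm z}_s)+f_s(\hat w_s)$, and define
\begin{align*}
X_{k|t}&:=\ell_{t+k}(\bm z_{k|t})+\ip{\lambda_{k|t}}{w_{k|t}}-h_{t+k}(\lambda_{k|t})-\hat J_{t+k},\\
U_t&:=\textstyle\sum_k\alpha_kX_{k|t}.
\end{align*}
The closed-loop social cost at time $t$ equals $\hat J_t+X_{0|t}+\Gamma_{0|t}$.
We also have $|X_{k|t}|\le4+\Gamma_{k|t}$.
By~\eqref{eq:gap}, $U_t$ is therefore bounded, uniformly in $t$, $T$, and $\hat{\bm z}$.

\emph{Comparison with $\hat{\bm z}$.}
Apply Lem.~\ref{lem:interval} with $j=1$ and $\bm z'=\hat{\bm z}$.
The state sets have diameter at most $1$, and $\ip{\lambda}{\hat w}-h_s(\lambda)\le f_s(\hat w)$.
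So $\sum_{k=1}^nX_{k|t}\le2$ for every $n\le N-1$.
The numbers $\alpha_{k-1}-\alpha_k$, $1\le k\le N-1$, are positive, decreasing, and at most $4/N$.
Summation by parts gives
\begin{equation}\label{eq:abel}
\sum_{k=1}^{N-1}(\alpha_{k-1}-\alpha_k)X_{k|t}\le8/N.
\end{equation}

\emph{Comparison of consecutive plans.}
The subgradient inequality for $h_{t+1+k}$ at $\lambda_{k+1|t}$ gives
\[
X_{k|t+1}-X_{k+1|t}\le D_k+\ip{\lambda_{k|t+1}}{\delta_k}+\ip{d_k}{e_{k+1|t}}.
\]
Multiply by $\alpha_k$ and sum.
Using~\eqref{eq:value}, and then~\eqref{eq:abel} with $\alpha_0=1$ and $\alpha_{N-1}=0$, we get
\begin{align*}
U_{t+1}&\le\textstyle\sum_k\alpha_kX_{k+1|t}+S_t+4/N\\
&\le U_t-X_{0|t}+S_t+12/N.
\end{align*}
Summing over $t<T$ yields
\[
J_T-\sum_{t<T}\hat J_t\le U_0-U_T+\sum_{t<T}\Bigl(S_t+\Gamma_{0|t}+\frac{12}N\Bigr).
\]
Take the supremum over $\hat{\bm z}$, divide by $T$, and let $T\to\infty$. \hfill$\square$

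\section{Proof of Thm.~\ref{thm:lower}}
\label{app:lower}

\emph{The follower.}
Let $\Lambda$ be the unit ball, and let
\begin{gather*}
r=\frac1{6\sqrt q\,(q+\sqrt N)},\qquad\mathcal W=\{w\in\R^\gamma:\nm{w}_1\le r\},\\
\mathcal Y=\{y\in\R^N:y\ge0,\ \textstyle\sum_jy[j]\le\frac12\}.
\end{gather*}
The private data are vectors $c_s\in\R^\gamma$ with exactly $q$ nonzero entries, whose magnitudes are $3r,6r,\dots,3qr$ in some order.
By the choice of $r$, for $w\in\mathcal W$,
\begin{equation}\label{eq:csize}
\nm{c_s}\le3rq^{3/2}\le\tfrac12,\qquad|\ip{c_s}{w}|\le3qr^2\le\tfrac1{12N}.
\end{equation}
The initial state is $0$, the terminal cost is $F(y)=-y[N]$, and the stage cost is
\[
\ell_s(y,w,y^+)=\tfrac12\nm{w}^2+\tfrac12\nm{y^+}^2+\tfrac14y^+[1].
\]
Its domain is given by $y,y^+\in\mathcal Y$, $w\in\mathcal W$, and
\[
y^+[1]\le\tfrac1{4N}+\ip{c_s}{w},\qquad y^+[j+1]\le y[j]\quad(j<N).
\]
This is a delay line with free disposal.
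By~\eqref{eq:csize}, $y^+=0$ is feasible for every $w\in\mathcal W$.

\emph{Its plans.}
A terminal value $y_N[N]=x$ requires $y_k[k]\ge x$ for $k=1,\dots,N$.
Any further content only adds cost.
So an optimal plan has $y_k[k]=x$, and all other entries of $y_1,\dots,y_N$ are zero.
In the same way, $V_{0|t}$ is constant in $y$, and for $k\ge1$,
\[
V_{k|t}(y)=\text{const}+\min_{0\le x\le y[k]}\bigl(\tfrac{N-k}2x^2-x\bigr).
\]
This is $1$-Lipschitz, so Assumption~\ref{as:follower} holds.

For arbitrary prices, the planned inputs are $w_k=\Pi_{\mathcal W}(-\lambda_k)$ for $k\ge1$.
They do not depend on the private data.
The pair $(w_0,x)$ minimizes
\[
\tfrac12\nm{w_0}^2+\ip{\lambda_0}{w_0}+\tfrac N2x^2-\tfrac34x
\]
over $w_0\in\mathcal W$ and $0\le x\le\frac1{4N}+\ip{c_t}{w_0}$.
The upper limit lies in $[\frac1{6N},\frac1{3N}]$, where the objective is decreasing in $x$, so $x$ equals this limit.
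Eliminating $x$, the input $w_0$ is characterized by
\begin{equation}\label{eq:resp}
w_0=\Pi_{\mathcal W}(\kappa c_t-\lambda_0),\quad\kappa=\tfrac12-N\ip{c_t}{w_0}\in[\tfrac13,1].
\end{equation}

\emph{Choice of $c_t$.}
The vector $c_t$ affects only the responses at time $t$, so we may construct it during that time step.
In round $n=1,\dots,q$, let $\lambda_0$ be the first broadcast price.
Choose an unassigned index $j_n$ that maximizes $|\lambda_0[j]|$.
With $\sign0=1$, set
\[
c_t[j_n]=-3r(q-n+1)\sign\lambda_0[j_n].
\]
After round $q$, set the remaining entries to zero.

We claim that the response in round $n$ is the same for every completion of $c_t$.
Fix one completion, with solution $(w_0,\kappa)$ of~\eqref{eq:resp}, and let $u=\kappa c_t-\lambda_0$.
Unassigned entries of $c_t$ have magnitude at most $3r(q-n)$.
Since $\kappa\ge\frac13$, for every unassigned $j$,
\begin{equation}\label{eq:margin}
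|u[j_n]|\ge r,\qquad|u[j]|\le|u[j_n]|-r.
\end{equation}
As $\nm{u}_1\ge r$, the projection has $\nm{w_0}_1=r$.
It is a soft threshold: $w_0[j]=\sign(u[j])\max\{|u[j]|-\nu,0\}$ for some $\nu\ge0$.
From $|w_0[j_n]|\le r$ we get $\nu\ge|u[j_n]|-r$.
By~\eqref{eq:margin}, $w_0$ vanishes on all unassigned indices.

Any other completion has the same value of $\ip{c_t}{w_0}$, and satisfies~\eqref{eq:margin} with the same $\kappa$.
So the same $w_0$, $\kappa$, and $\nu$ solve~\eqref{eq:resp} for it.
This proves the claim.
Hence the construction defines one fixed sequence $(c_t)$ that is consistent with all responses.

\emph{The bounds.}
The binding input $w=w_{0|t}$ has at most $q$ nonzero entries and $\nm{w}_1=r$.
So, at every time,
\[
\nm{w}\ge\frac r{\sqrt q}=\frac1{6q(q+\sqrt N)}.
\]
Write $\lambda=\lambda_{0|t}$.
Since $0\in\mathcal W$, \eqref{eq:resp} and~\eqref{eq:csize} give $\ip{\lambda}{w}\le\kappa\ip{c_t}{w}\le\nm{w}/2$.
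The set $\partial f_t^*(\lambda)$ is $\{0\}$ if $\nm{\lambda}<1$, the ray through $\lambda$ if $\nm{\lambda}=1$, and empty otherwise.
In each case $E_t\ge\frac{\sqrt3}2\nm{w}$, which proves the error bound.

The zero trajectory is feasible and has zero cost.
The closed-loop cost at each time is at least $f_t(w)+x/4\ge f_t(w)+1/(24N)$, whatever the prices.
This proves the last claim of the theorem.
For $f_t=\nm{\cdot}$ it gives
\[
\Reg\ge\frac1{6q(q+\sqrt N)}+\frac1{24N}.
\]
Considering $q\le\sqrt N$ and $q>\sqrt N$ separately yields the stated regret bound. \hfill$\square$

\end{document}
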